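# A Good Imitator Has to Copy: The Price of Novelty in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen and Li showed that a score-based generative model (SGM) trained to optimality is a Gaussian kernel density estimator (KDE), which imitates the target well but returns only blurred training points. We prove that in high dimension no other method does better. Take any target on $\mathbb R^d$ with a $1$-Lipschitz score, the standard Gaussian included. Take any algorithm whose output law is $\varepsilon$-accurate in total variation for this target and its smooth perturbations. Unless the algorithm sees $\exp(\Omega(\sqrt d/\varepsilon))$ training points, its output lies with probability $0.99$ within $O(\sqrt\varepsilon\,d^{1/4})$ of one of them. A fresh sample lies at distance $\Omega(\sqrt d)$. The KDE attains this radius, so the memorizing SGM is, up to a constant, the most creative accurate generator. We also obtain the trade-off in Wasserstein distance, and the exact leading term of the information that an output must carry about the training set. Finally, if one-way functions exist, polynomial-time generators must copy even on nearly Gaussian targets with efficiently computable scores.

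## 1 Introduction

A generative model is asked for two things. Its output should look like real data, and it should differ from the data used in training. Li, Chen and Li (2024) call these *imitation* and *creativity*. They showed that the convergence theory of SGMs does not deliver the second. With enough samples, the exact minimizer of the empirical score-matching loss is an accurate score, and yet the sampler built from it is a KDE. They asked for an end-to-end theory covering both requirements.

Their example concerns one estimator, and it is natural to blame that estimator. A regularized score, or a different kind of model, might keep the accuracy and move further from the data. Behind the example there is therefore a question about all algorithms:

*How far from its training set can an accurate generative model go?*

We answer it for targets with a Lipschitz score, a standard class in the analysis of SGMs (Chen et al., 2023). Moving a distance $r$ from the data costs an imitation error of order $r^2/\sqrt d$. The KDE pays this price, and no algorithm pays less.

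### 1.1 A toy model argument

Suppose we have one sample $y\sim\mathcal N(m,I)$, with $m$ unknown, and we add isotropic noise of length $r$. The squared distance to $m$ grows by $r^2$ on average, while its natural fluctuation is $\sqrt{2d}$. A critic who knows $m$ detects the change once $r\gg d^{1/4}$.

This obstruction is fragile. With more samples, the generator can estimate $m$ and compensate. With exponentially many in $\sqrt d$, it can estimate a huge number of other statistics as well.

We show that the critic always has a statistic left. It is a random function $U$ that varies on the length scale $d^{1/4}$. Multiplying the target density by $e^U$ changes the Hessian of the log-density by only a constant, and it makes $U$ larger on genuine samples. The training set reveals essentially nothing about $U$, except that it is large near the training points. A generator that must reproduce the distribution of $U$ has to stay near those points.

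### 1.2 Contributions

- **The KDE's trade-off.** Theorem 3.1 shows that the SGM with the empirical optimal score reaches distance $r$ from the data with imitation error $O(r^2/\sqrt d)$, in total variation and in Wasserstein distance.
- **Forced memorization.** Theorem 4.1, the main result, is a lower bound for every algorithm at every target with a Lipschitz score. It matches Theorem 3.1 up to a constant in total variation, and up to $\sqrt{\log(Nd)}$ in Wasserstein distance, where $N$ is the sample size. In the minimax sense both match up to constants (Corollary 4.3).
- **Information leakage.** At accuracy $\varepsilon$, the least possible mutual information between one output and the training set is $(1-\varepsilon+o(1))\frac d4\log d$ (Corollary 4.4).
- **Efficient generators.** Theorem 5.1 shows that the target and the critic can both be computable in polynomial time, if the generator is too.

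**Notations.** We write $|\cdot|$ for the Euclidean norm, $\pi^d=\mathcal N(0,I)$, and $W_q$ for the Wasserstein distance. The standard normal distribution function is $\Phi$, and $H(a)=\Phi(a)-\Phi(-a)$. Thus $H(a)\ge\frac12\min\{a,1\}$ and $H(\infty)=1$. The letters $c,C$ denote positive absolute constants. Throughout, $d$ exceeds an absolute constant.

### 1.3 Literature review

**Memorization in SGMs.** The empirical optimal score and its memorization are studied by Gu et al. (2023), Yi et al. (2023), Li, Chen and Li (2024) and Biroli et al. (2024). As criteria for creativity, Vardanyan et al. (2024) use distance from the empirical distribution, and Yi et al. use mutual information. Kadkhodaie et al. (2024) and Kamb and Ganguli (2025) trace the creativity of trained networks to their inductive biases.

**The cost of not copying.** Our imitation criterion comes from private sampling (Raskhodnikova et al., 2021) and is related to sample amplification (Axelrod et al., 2020). The closest work is *Copying Up to Coincidence* (2026). It uses the same criterion, calls an output novel when its cell contains no training observation, and determines the optimal bias for a prescribed probability of novelty. We ask for the Euclidean scale of novelty, for smooth targets whose probabilities cannot be changed one cell at a time. Related impossibility results concern hallucination (Kalai and Vempala, 2024) and memorization in supervised learning (Brown et al., 2021). The principle that accuracy forces correlation with individual data points comes from fingerprinting arguments (Bun et al., 2014).

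**Hardness of learning.** Wibisono et al. (2024) found the minimax rate for Lipschitz scores in fixed dimension. *Learning a Distribution Can Be Exponentially Easier Than Learning Its Score* (2026) determines high-dimensional sample complexities under a curvature bound. Its hard instances, high-degree perturbations of a Gaussian, are similar in spirit to ours. Kearns et al. (1994) used pseudorandom functions to build discrete distributions for which a generator is hard to learn.

Lower bounds for learning do not imply ours. If the target is known to be even, then $-y_1$ is an exact sample, typically far from every training point, and producing it requires no learning. We must exclude every device of this kind.

## 2 Generative models and their evaluation

### 2.1 SGM with the empirical optimal score

Let $S=(y_1,\dots,y_N)$ be independent samples from a target $p$. The Ornstein–Uhlenbeck process started from their empirical distribution has law

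$$
\mathsf p_t=\frac1N\sum_{i=1}^N\mathcal N\big(e^{-t}y_i,(1-e^{-2t})I\big).
$$

The empirical optimal score is $\nabla\log\mathsf p_t$. Run the backward equation with this score and stop at noise time $\delta$. As the time horizon tends to infinity, the output law tends to $\mathsf p_\delta$ (Li, Chen and Li, 2024, Proposition 4.2). After multiplication by $e^\delta$, the output is

$$
X=y_J+\gamma Z,\qquad J\sim\mathrm{Unif}\{1,\dots,N\},\quad Z\sim\pi^d,\quad \gamma^2=e^{2\delta}-1. \tag{1}
$$

This is a sample from the Gaussian KDE with bandwidth $\gamma$.

### 2.2 Imitation and novelty

A *generator* $G$ is any Markov kernel taking $S$ to a point $X\in\mathbb R^d$. It includes both training and sampling. Let $\bar G(p)$ be the law of $X$ when $S\sim p^{\otimes N}$. Its *novelty probability* at radius $r$ is

$$
\nu_r(G,p)=\mathbb P\big(D(X,S)>r\big),\qquad D(x,S)=\min_i|x-y_i|.
$$

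Let $\mathcal P_L$ be the class of positive $C^1$ densities whose score $\nabla\log p$ is $L$-Lipschitz. Accuracy at one target is no constraint, since that target could be built into the generator. We therefore ask for accuracy on a neighborhood:

$$
\mathcal B_\eta(p)=\Big\{\frac{e^Wp}{\int e^W\,dp}:\ W\text{ bounded},\ \nabla W\ \eta\text{-Lipschitz}\Big\}.
$$

If $p\in\mathcal P_L$, then $\mathcal B_\eta(p)\subset\mathcal P_{L+\eta}$. Every member of $\mathcal B_{0.01}(\pi^d)$ is strongly log-concave, with condition number below $1.03$. The *imitation errors* of $G$ are

$$
\beta_{\mathrm{TV}}=\sup_{p'\in\mathcal B_\eta(p)}\mathrm{TV}\big(\bar G(p'),p'\big),\qquad
\beta_{\mathrm W}=\sup_{p'\in\mathcal B_\eta(p)}W_1\big(\bar G(p'),p'\big).
$$

They describe a critic who knows the target and sees one output, but does not see the training set. By convexity they are at most the usual worst-case risks of distribution estimation, so lower bounds on them are stronger. The generator may know $p$, $L$ and $\eta$.

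## 3 A good imitator: error analysis of the KDE

**Theorem 3.1 (Trade-off of the empirical optimal score).** *Let $G$ be the generator (1) with $\gamma=2r/\sqrt d$. For every $N\ge1$ and $p\in\mathcal P_L$,*

$$
\nu_r(G,p)\ge1-Ne^{-d/4},\qquad
\mathrm{TV}(\bar G(p),p)\le\frac{\sqrt2\,Lr^2}{\sqrt d},\qquad
W_2(\bar G(p),p)\le\frac{2\sqrt L\,r^2}{\sqrt d}.
$$

At total variation accuracy $\varepsilon$, the KDE therefore moves a distance of order $\sqrt{\varepsilon/L}\,d^{1/4}$. A fresh sample is much further away. By Lemma B.2, its distance from $S$ exceeds $\sqrt{d/(e^3L)}$ with probability at least $1-Ne^{-d}$.

*Sketch of proof.* The law $\bar G(p)$ is the heat flow of $p$ at time $\gamma^2$. Bochner's identity bounds the speed of this flow in $L^1$ by $O(L\sqrt d)$. The details are in Appendix A.

## 4 No better imitator: forced memorization

**Theorem 4.1 (Every accurate generator copies).** *There is an absolute constant $c>0$ with the following property. Let $p\in\mathcal P_L$, $0<\eta\le L$ and $N\le e^{d/8}$, and suppose that*

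$$
Lr^2\log(Nd)\le cd .
$$

*Then every generator $G$ satisfies*

$$
\beta_{\mathrm{TV}}\ \ge\ \nu_r(G,p)\,H\Big(\frac{c\,\eta r^2}{\sqrt d}\Big)-d^{-10}, \tag{2}
$$

$$
\beta_{\mathrm W}\ \ge\ \nu_r(G,p)\,\frac{c\,\eta r^2}{\sqrt{Ld\log(Nd)}}-\frac{d^{-10}}{\sqrt L}. \tag{3}
$$

**Remark 4.2.** Take $\eta=L=1$ for simplicity.

(a) *The copying radius.* Suppose $\beta_{\mathrm{TV}}\le\varepsilon$, where $d^{-10}\le\varepsilon\le1/400$. Apply (2) with $r^2=400\varepsilon\sqrt d/c$. If $\log(Nd)\le c^2\sqrt d/(400\varepsilon)$, then

$$
\mathbb P\big(D(X,S)\le C\sqrt\varepsilon\,d^{1/4}\big)\ge0.99 .
$$

Theorem 3.1 attains this order with a single training point. Over this whole range of $N$, more data improve the radius by at most a constant factor.

(b) *Copying happens at the given target.* The novelty probability is evaluated at $p$ itself. For example, a generator that is accurate on all well-conditioned log-concave targets copies when it is trained on standard Gaussian data.

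(c) *A weak critic suffices.* Let $N$ be polynomial in $d$ and $\beta_{\mathrm W}\le\sqrt d/\log^2d$. This allows an error of $1/\log^2d$ in every coordinate. Inequality (3) still forces $D(X,S)=o(\sqrt d)$ with probability tending to one.

*Sketch of proof.* Let $U$ be a centered Gaussian field with covariance $A^2K$, where $K(x,y)=e^{-|x-y|^2/\ell^2}$. Near a typical point, its Hessian has norm $O(A\sqrt d/\ell^2)$. We take $A\asymp\eta\ell^2/\sqrt d$ and repair $U$ on an exponentially small set, so that the target proportional to $e^Up$ lies in $\mathcal B_\eta(p)$.

Drawing $U$ and then $S$ is almost the same as drawing $S\sim p^{\otimes N}$ and then setting

$$
U=U_0+A^2\sum_iK(\cdot,y_i),
$$

where $U_0$ is an independent copy of the field. On a genuine sample, $U$ has mean $A^2$. On the generated sample, its mean is about $A^2e^{-D(X,S)^2/\ell^2}$. The bumps $K(\cdot,y_i)$ are essentially disjoint, so no choice of $X$ raises this mean appreciably above $A^2$. The generator therefore cannot make up for the loss on its novel outputs. Appendix B gives the full proof.

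We record three consequences of the argument. The first identifies the minimax price of novelty.

**Corollary 4.3 (The empirical optimal score is minimax).** *Let $N\le e^{d/8}$ and $1/d\le Lr^2\le d/2$. Let $G$ range over generators with $\nu_r(G,p)\ge\frac12$ for all $p\in\mathcal P_L$. Then, for $q\in\{1,2\}$,*

$$
\inf_G\sup_{p\in\mathcal P_L}\mathrm{TV}(\bar G(p),p)\asymp\min\Big\{1,\frac{Lr^2}{\sqrt d}\Big\},\qquad
\inf_G\sup_{p\in\mathcal P_L}W_q(\bar G(p),p)\asymp\frac{\sqrt L\,r^2}{\sqrt d}.
$$

*The generator (1) attains both rates.*

For the mutual information criterion we obtain the exact constant.

**Corollary 4.4 (Information leakage).** *Fix $\varepsilon\in(0,1)$ and let $d\to\infty$. Suppose that $\eta=L$, $\log N\le\sqrt d/\log^2d$, and $p\in\mathcal P_L$ has $\operatorname{tr}\operatorname{Cov}(p)=O(d/L)$. Then, with $S\sim p^{\otimes N}$,*

$$
\inf_{G:\ \beta_{\mathrm{TV}}\le\varepsilon}I(S;X)=(1-\varepsilon+o(1))\,\frac d4\log d .
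$$

The lower bound uses the smoothness of $p$ only to rule out near-duplicates in the training set. It therefore extends to singular targets, such as data on a manifold.

**Corollary 4.5 (Arbitrary targets).** *Let $p$ be any probability measure on $\mathbb R^d$, $N\le e^{d/8}$ and $r=d^{1/4}/\sqrt\eta$. Let $\omega$ be the probability that two independent samples from $p$ are within $4r\sqrt{\log(Nd)}$ of each other. Then every generator satisfies*

$$
\nu_r(G,p)\le C\big(\beta_{\mathrm{TV}}+N\sqrt\omega+d^{-7}\big).
$$

## 5 No efficient escape: computable targets

The field in Section 4 has no short description. One might hope that copying is avoidable for targets with efficiently computable scores, or that only an unrealistic critic could enforce it. The next theorem rules out both possibilities for efficient generators. We call a quantity *negligible* if it is $O(d^{-a})$ for every fixed $a$.

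**Theorem 5.1 (Efficient generators copy).** *Assume that one-way functions exist. There are a random key $\kappa$, samplable in time $\mathrm{poly}(d)$, and functions $W_\kappa$, computable with their gradients in time $\mathrm{poly}(d)$ from $\kappa$, with the following properties. Put*

$$
p_\kappa\propto e^{W_\kappa}\pi^d,\qquad T_\kappa=\{x:\ W_\kappa(x)>\tfrac12\log^{3/2}d\}.
$$

1. *Except with negligible probability, $\sup_x\|\nabla^2W_\kappa(x)\|_{\mathrm{op}}\le1/\log d$.*
2. *A sample from $p_\kappa$ lies in $T_\kappa$, except with negligible probability.*
3. *For every polynomial-time generator given polynomially many samples $S$ from $p_\kappa$, the probability*

$$
\mathbb P\big(X\in T_\kappa\ \text{ and }\ D(X,S)>d^{1/4}\log^4d\big)
$$

*is negligible. All probabilities include the choice of $\kappa$.*

These targets are log-concave with condition number $1+o(1)$. Anyone holding the key can draw fresh samples in polynomial time. There are only $2^{\mathrm{poly}(d)}$ keys, so an unbounded algorithm can learn the target from polynomially many samples. An efficient generator without the key must either copy or fail the efficient test $T_\kappa$.

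*Sketch of proof.* We replace the field by a sum of bumps on grids in random low-dimensional projections. Each evaluation touches polynomially many coefficients, which a pseudorandom function supplies. The new danger is that a generator could match a different training point in each projection. Using $d^2$ projections prevents this. See Appendix C.

## 6 Discussion and Conclusion

The KDE behavior found by Li, Chen and Li is, in high dimension, the best that smoothness allows. Up to $\exp(c\sqrt d)$ samples, an algorithm that is accurate on a smooth neighborhood of its target can only blur its training points. A model that goes further must be inaccurate on some smooth perturbation of the target. This gives a precise sense in which creativity needs an inductive bias stronger than smoothness or log-concavity, such as a known symmetry. Our theorems do not restrict a model that is accurate only on such a narrower class.

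Two quantitative questions remain. We have not determined the exact dependence on $N$ in (3) at a fixed target. Some restriction on $N$ is needed in (2), because enough data make a log-concave target learnable, but we do not claim that our range is the largest possible.

## References

- Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. FOCS, 2008.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.
- Azagra, D., Le Gruyer, E. and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- Biroli, G., Bonnaire, T., de Bortoli, V. and Mézard, M. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- Brown, G., Bun, M., Feldman, V., Smith, A. and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
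- Bun, M., Ullman, J. and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. Sampling is as easy as learning the score. ICLR, 2023.
- *Copying Up to Coincidence: Sharp Prices of Novelty and Privacy in Generative Sampling.* arXiv:2612.11857, 2026.
- Datar, M., Immorlica, N., Indyk, P. and Mirrokni, V. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG, 2004.
- Dwivedi, R., Chen, Y., Wainwright, M. and Yu, B. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.
- Goldreich, O., Goldwasser, S. and Micali, S. How to construct random functions. *J. ACM*, 1986.
- Gu, X. et al. On memorization in diffusion models. arXiv:2310.02664, 2023.
- Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
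- Kadkhodaie, Z., Guth, F., Simoncelli, E. and Mallat, S. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR, 2024.
- Kalai, A. and Vempala, S. Calibrated language models must hallucinate. STOC, 2024.
- Kamb, M. and Ganguli, S. An analytic theory of creativity in convolutional diffusion models. ICML, 2025.
- Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. On the learnability of discrete distributions. STOC, 1994.
- *Learning a Distribution Can Be Exponentially Easier Than Learning Its Score.* arXiv:2612.27425, 2026.
- Li, S., Chen, S. and Li, Q. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.
- Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. Differentially private sampling from distributions. NeurIPS, 2021.
- Vardanyan, E. et al. Statistically optimal generative modeling with maximum deviation from the empirical distribution. ICML, 2024.
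- Wibisono, A., Wu, Y. and Yang, K. Y. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747, 2024.
- Yi, M., Sun, J. and Li, Z. On the generalization of diffusion model. arXiv:2305.14712, 2023.

## Appendix A. Error analysis of the KDE

*Proof of Theorem 3.1.* Condition on $S$ and $J$. Among balls of a given radius, the centered one has the largest Gaussian measure. For each $i$, the chi-square tail bound therefore gives

$$
\mathbb P(|X-y_i|\le r)\le\mathbb P(|Z|^2\le d/4)\le(e^{3/4}/4)^{d/2}\le e^{-d/4}.
$$

A union bound proves the first claim.

Write $p=e^{-V}$, so that $\|\nabla^2V\|_{\mathrm{op}}\le L$ almost everywhere. Let $\chi_R$ be smooth compactly supported cutoffs with values in $[0,1]$, equal to $1$ on the ball of radius $R$, and with $|\nabla\chi_R|\le1/R$. Integration by parts gives

$$
\mathcal J_R:=\int\chi_R^2|\nabla V|^2p=\int\big(\chi_R^2\Delta V+2\chi_R\nabla\chi_R\cdot\nabla V\big)p\le Ld+\frac{2\sqrt{\mathcal J_R}}R .
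$$

Hence the Fisher information satisfies $\int|\nabla V|^2p\le Ld$.

For a smooth compactly supported vector field $w$, two integrations by parts give Bochner's identity

$$
\int(\operatorname{div}w-\nabla V\cdot w)^2p=\int\operatorname{tr}\big((\nabla w)^2\big)p+\int\langle w,\nabla^2V\,w\rangle p .
$$

By mollification it also holds for compactly supported Lipschitz $w$. Take $w=\chi_R\nabla V$ and let $R\to\infty$. Since $\Delta p=(|\nabla V|^2-\Delta V)p$, Fatou's lemma yields

$$
\|\Delta p\|_{L^1}^2\le\int\frac{(\Delta p)^2}p\le L^2d+L\cdot Ld=2L^2d .
$$

Put $q_s=p*\mathcal N(0,sI)$, so that $\bar G(p)=q_{\gamma^2}$. We have $\partial_sq_s=\frac12(\Delta p)*\mathcal N(0,sI)$, and therefore

$$
\mathrm{TV}(q_{\gamma^2},p)\le\frac{\gamma^2}4\|\Delta p\|_{L^1}\le\frac{\sqrt2\,Lr^2}{\sqrt d}.
$$

Finally, $q_s$ solves the continuity equation with velocity $-\frac12\nabla\log q_s$. Convolution does not increase Fisher information, so this velocity has $L^2(q_s)$ norm at most $\frac12\sqrt{Ld}$. Thus $W_2(q_{\gamma^2},p)\le\frac12\gamma^2\sqrt{Ld}=2\sqrt L\,r^2/\sqrt d$. ∎

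## Appendix B. Forced memorization

All results of Section 4 follow from one proposition. Here $C_0\ge1$ is the absolute constant of Lemma B.3, which we are free to enlarge.

**Proposition B.1.** *Let $p$ be any probability measure on $\mathbb R^d$, and let $\eta,\ell,\rho>0$ with $\eta\ell^2\le d/4$. Let $\omega$ be the probability that two independent samples from $p$ are within distance $\rho$. Put*

$$
A=\frac{\eta\ell^2}{4C_0\sqrt d},\qquad \tau=e^{-\rho^2/(8\ell^2)},\qquad
\zeta=N\big(e^{A^2/2}\sqrt\omega+\sqrt d\,\tau+e^{-d/4}\big).
$$

*Then every generator satisfies, with $S\sim p^{\otimes N}$,*

$$
\beta_{\mathrm{TV}}\ge\nu_{2\ell}(G,p)\,H(A/4)-C\zeta, \tag{4}
$$

$$
\beta_{\mathrm W}\ge\frac{c\,\eta\ell}d\,\mathbb E\min\{D(X,S)^2,\ell^2\}-C\ell\zeta. \tag{5}
$$

Note that the hypothesis gives $A\le\sqrt d/16$.

### B.1 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Take $\rho^2=d/(e^3L)$, so that $\omega\le e^{-d}$ by Lemma B.2. Set

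$$
\ell_*^2=\frac{\rho^2}{104\log(Nd)}.
$$

For every $\ell\le\ell_*$ we have $\eta\ell^2\le d/4$ and $\tau\le(Nd)^{-13}$. Hence $\zeta\le d^{-12}+2e^{-d/8}$.

If $c$ is small enough, the hypothesis gives $r\le\ell_*$. Then (4) with $\ell=r/2$ proves (2). For (3), apply (5) with $\ell=\ell_*$, and use $\mathbb E\min\{D^2,\ell_*^2\}\ge r^2\nu_r(G,p)$ and $\ell_*\le\sqrt{d/L}$. ∎

*Proof of Corollary 4.3.* The upper bounds are Theorem 3.1. For the lower bounds take $p=\mathcal N(0,s^2I)$, $\eta=L/2$ and $\rho^2=s^2d/e^3$, with $s$ large. Then $\mathcal B_\eta(p)\subset\mathcal P_L$ and $\omega\le e^{-d}$. For fixed $\ell$ we have $\tau\to0$ as $s\to\infty$, so we may assume $\zeta\le3e^{-d/8}$. Apply (4) with $\ell=r/2$, and (5) with $\ell^2=d/(2L)\ge r^2$. The error terms are absorbed because $Lr^2\ge1/d$. ∎

*Proof of Corollary 4.4.* Take $r^2=\sqrt d\log d/L$. By (2), the event $E=\{D(X,S)\le r\}$ has probability at least $1-\varepsilon-o(1)$. If $X$ and $S$ were independent with the same marginals, Lemma B.2 would bound its probability by

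$$
q=N(eLr^2/d)^{d/2}=\exp\big(-(\tfrac14-o(1))\,d\log d\big).
$$

Data processing gives $I(S;X)\ge\mathbb P(E)\log(1/q)-\log2$, which is the lower bound.

For the upper bound, output the origin with probability $\varepsilon-1/\log d$. Otherwise use (1) with $\gamma^2=1/(L\sqrt d\log d)$. Theorem 3.1 on $\mathcal P_{2L}$ gives $\beta_{\mathrm{TV}}\le\varepsilon$. Revealing the coin and the index $J$, and using the capacity bound for the Gaussian channel, we get

$$
I(S;X)\le(1-\varepsilon+o(1))\,\frac d2\log\Big(1+\frac{\operatorname{tr}\operatorname{Cov}(p)}{d\gamma^2}\Big)\le(1-\varepsilon+o(1))\,\frac d4\log d .\qquad∎
$$

*Proof of Corollary 4.5.* Apply (4) with $\ell=r/2$ and $\rho=4r\sqrt{\log(Nd)}$. Then $A=1/(16C_0)$ and $\tau=(Nd)^{-8}$. ∎

### B.2 Proof of Proposition B.1

We may assume $\zeta\le1$, since otherwise both right-hand sides are negative for large $C$. For $f\in C^1(\mathbb R^d)$, define the seminorm

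$$
[f]_z=|f(z)|+|\nabla f(z)|+\sup_{h\ne0}\frac{|f(z+h)-f(z)-\nabla f(z)\cdot h|}{|h|^2}.
$$

**Step 1: a random target.** Let $F$ be the smooth centered Gaussian field with covariance $e^{-|z-z'|^2}$. Let $\tilde F$ be its modification from Lemma B.4, with $M=2C_0\sqrt d$. Put

$$
U(x)=AF(x/\ell),\qquad W(x)=A\tilde F(x/\ell),\qquad K(x,y)=e^{-|x-y|^2/\ell^2}.
$$

Since $AM=\eta\ell^2/2$, that lemma gives

$$
|W|\le\tfrac12\eta\ell^2\le d/8,\qquad|\nabla W|\le\tfrac32\eta\ell,\qquad\operatorname{Lip}(\nabla W)\le\eta .
$$

Thus $p_W\propto e^Wp$ always belongs to $\mathcal B_\eta(p)$. By Lemma B.3, $\mathbb P(W(x)\ne U(x))\le e^{-d}$ for every fixed $x$.

**Step 2: reversing the order of sampling.** We apply Lemma B.5, whose quantities $b$ and $\Delta$ we now bound. By Cauchy–Schwarz,

$$
b\le e^{A^2/2}e^{-d/2}+e^{d/8}e^{-d}\le2e^{-d/4}.
$$

If $|y-y'|>\rho$, then $A^2K(y,y')\le d\tau^2\le1$. Hence $\Delta\le e^{A^2}\omega+2d\tau^2$. The laws $P_n,Q_n$ of that lemma therefore satisfy

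$$
\mathrm{TV}(P_n,Q_n)\le14\zeta\qquad(n\le N). \tag{6}
$$

Extend $P_N$ and $Q_N$ by drawing $X$ from $G$ given $S$. This preserves (6). Under $Q_N$, the pair $(S,X)$ has exactly its law at the target $p$, and it is independent of $U_0$. Given $(S,X)$, we have

$$
U(X)\sim\mathcal N\big(A^2m(X),A^2\big),\qquad m(x)=\sum_iK(x,y_i). \tag{7}
$$

Let $\mathcal E$ be the event that the training points are pairwise more than $\rho$ apart. Then $Q_N(\mathcal E^c)\le N^2\omega\le\zeta$. On $\mathcal E$, every $x$ is within $\rho/2$ of at most one training point. Consequently, for all $x$,

$$
m(x)\le e^{-D(x,S)^2/\ell^2}+N\tau,\qquad\sum_iK(x,y_i)^{1/2}\le1+N\tau\le2. \tag{8}
$$

**Step 3: total variation.** Use the test set $T=\{x:U(x)>A^2/2\}$. Averaging over $U$ and applying (6),

$$
\beta_{\mathrm{TV}}\ge\mathbb E\big[p_W(T)-\bar G(p_W)(T)\big]\ge Q_1(y_1\in T)-Q_N(X\in T)-28\zeta .
$$

We have $Q_1(y_1\in T)=\Phi(A/2)$. By (7), $Q_N(X\in T)=\mathbb E\,\Phi\big(A(m(X)-\frac12)\big)$.

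On $\mathcal E$, (8) gives $m(X)\le1+N\tau$ always, and $m(X)\le\frac14+N\tau$ when $D(X,S)>2\ell$. Since $AN\tau\le\zeta$ and $\Phi$ is $1$-Lipschitz,

$$
Q_N(X\in T)\le(1-\nu_{2\ell})\,\Phi(A/2)+\nu_{2\ell}\,\Phi(-A/4)+2\zeta .
$$

As $\Phi(A/2)-\Phi(-A/4)\ge H(A/4)$, this proves (4).

**Step 4: Wasserstein distance.** Use the bounded Lipschitz test function $W$. By (6),

$$
\tfrac32\eta\ell\,\beta_{\mathrm W}\ge\mathbb E_{Q_1}W(y_1)-\mathbb E_{Q_N}W(X)-C\eta\ell^2\zeta . \tag{9}
$$

We must check that the generator cannot find the set where $W\ne U$. Under $Q_N$ we have $F=F_0+f$, where $F_0$ has the original law of $F$ and is independent of $(S,X)$, and

$$
f(z)=A\sum_ie^{-|z-y_i/\ell|^2}.
$$

The function $e^{-|z|^2}$, its gradient and its Hessian are bounded in norm by $Ce^{-|z|^2/2}$. On $\mathcal E$, (8) therefore gives $\sup_z[f]_z\le CA\le C_0\sqrt d$, if $C_0$ was chosen large enough. Given $(S,X)$ with $S\in\mathcal E$, Lemma B.3 shows that $[F]_{X/\ell}\le M$, and hence $W(X)=U(X)$, except with probability $e^{-d}$.

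Under the same conditioning, the $L^2$ norm of $U(X)$ is at most $A+2A^2\le\eta\ell^2$. Cauchy–Schwarz and (7) now give

$$
\big|\mathbb E_{Q_N}W(X)-A^2\,\mathbb E[m(X)\mathbf 1_{\mathcal E}]\big|\le C\eta\ell^2\zeta .
$$

The same argument with one training point and $X=y_1$ gives $\mathbb E_{Q_1}W(y_1)\ge A^2-C\eta\ell^2\zeta$. Substituting into (9), and using (8) and $A^2N\tau\le\eta\ell^2\zeta$, we obtain

$$
\tfrac32\eta\ell\,\beta_{\mathrm W}\ge A^2\,\mathbb E\big[1-e^{-D(X,S)^2/\ell^2}\big]-C\eta\ell^2\zeta .
$$

The inequality $1-e^{-t}\ge\frac12\min\{t,1\}$ and the definition of $A$ give (5). ∎

### B.3 Auxiliary lemmas

**Lemma B.2 (Smooth targets are spread out).** *If $p\in\mathcal P_L$, every ball of radius $r$ has $p$-measure at most $(eLr^2/d)^{d/2}$.*

*Proof.* Write $p=e^{-V}$. For every $x$,

$$
1\ge p(x)\int e^{-\nabla V(x)\cdot h-L|h|^2/2}\,dh\ge p(x)\,(2\pi/L)^{d/2}.
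$$

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. ∎

**Lemma B.3 (Regularity at a typical point).** *The centered Gaussian field $F$ with covariance $e^{-|z-z'|^2}$ satisfies $\mathbb P([F]_z>C_0\sqrt d)\le e^{-d}$ for every $z$.*

*Proof.* A smooth version is $F(z)=e^{-|z|^2}\sum_\alpha\xi_\alpha(\sqrt2z)^\alpha/\sqrt{\alpha!}$, where $\alpha$ ranges over multi-indices and the $\xi_\alpha$ are independent standard normals. By stationarity, take $z=0$.

The spectral measure is $\mathcal N(0,2I)$. Hence every derivative of order at most three along unit vectors has variance at most $C$. In particular, $\mathbb E|F(0)|+\mathbb E|\nabla F(0)|\le C\sqrt d$.

The process $(z,v)\mapsto\partial_v^2F(z)$, on $|z|\le1$ and $|v|=1$, has $L^2$ increments at most $C(|z-z'|+|v-v'|)$. The Sudakov–Fernique comparison with a linear Gaussian process gives $\mathbb E\sup|\partial_v^2F(z)|\le C\sqrt d$. By Taylor's formula, this controls the quotient in $[F]_0$ for $|h|\le1$.

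The same comparison gives $\mathbb E\sup_{|h|\le R}|F(h)-F(0)|\le CR\sqrt d$. So the supremum of the quotient over $2^j\le|h|\le2^{j+1}$ has expectation at most $C2^{-j}\sqrt d$. Summing over $j\ge0$ yields $\mathbb E[F]_0\le C\sqrt d$.

Finally, $[F]_0$ is a supremum of centered Gaussian variables. Their variances are at most $C$, by Taylor's formula with integral remainder. The Borell–TIS inequality gives $\mathbb P([F]_0>\mathbb E[F]_0+t)\le e^{-ct^2}$, and we take $t=C\sqrt d$. ∎

The next lemma avoids a union bound over space, which would cost a logarithm in the radius. It uses the convex-envelope construction of Azagra et al. (2018).

**Lemma B.4 (Repairing a function).** *Let $f\in C^1(\mathbb R^d)$, $M>0$ and $E=\{z:[f]_z\le M\}$. There is a function $\tilde f$, depending measurably on $f$, such that*

$$
\tilde f=f\text{ on }E,\qquad|\tilde f|\le M,\qquad|\nabla\tilde f|\le3M,\qquad\operatorname{Lip}(\nabla\tilde f)\le2M .
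$$

*Proof.* For $z\in E$, let $q_z^\pm(x)=f(z)+\nabla f(z)\cdot(x-z)\pm M|x-z|^2$. Then $q_z^-\le f\le q_z^+$. Since $|f(z)|+|\nabla f(z)|^2/(4M)\le M$, we also have $q_z^-\le M$ and $q_z^+\ge-M$. Define

$$
f_-=\max\Big\{-M,\sup_{z\in E}q_z^-\Big\},\qquad f_+=\min\Big\{M,\inf_{z\in E}q_z^+\Big\}.
$$

Then $-M\le f_-\le f_+\le M$, and both functions equal $f$ on $E$. Moreover, $f_-+M|x|^2$ is convex and $f_+-M|x|^2$ is concave.

Let $g$ be the convex envelope of $g_0=f_++M|x|^2$, and put $\tilde f=g-M|x|^2$. Then $f_-\le\tilde f\le f_+$. We have

$$
g_0(x+h)+g_0(x-h)-2g_0(x)\le4M|h|^2 .
$$

This inequality passes to $g$, because a convex combination $x=\sum\lambda_ix_i$ also gives $x\pm h=\sum\lambda_i(x_i\pm h)$. Since $g$ is convex,

$$
|\tilde f(x+h)+\tilde f(x-h)-2\tilde f(x)|\le2M|h|^2 .
$$

By mollification, $\tilde f$ is $C^1$ with a $2M$-Lipschitz gradient. Taylor's formula with $|h|=1$ gives $|\nabla\tilde f|\le3M$.

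For measurability, the set $\{(f,z):[f]_z\le M\}$ is closed in $C^1_{\mathrm{loc}}\times\mathbb R^d$. Restricting $z$ to compact balls shows that $f_+(x)$ is a countable infimum of lower semicontinuous functions of $f$. The envelope is a double Legendre transform, which can be computed over countable dense sets. ∎

The last lemma is a Gaussian form of the planting trick (Achlioptas and Coja-Oghlan, 2008).

**Lemma B.5 (Planting).** *Let $U$ be a continuous centered Gaussian field with covariance $A^2K$, where $0\le K\le1$ and $K(x,x)=1$. Let $W$ be an almost surely bounded field that is a measurable function of $U$. For a probability measure $p$, put*

$$
\Delta=\iint(e^{A^2K}-1)\,dp\,dp,\qquad b=e^{-A^2/2}\,\mathbb E\int_{\{W\ne U\}}(e^U+e^W)\,dp .
$$

*Define two laws of $(U,y_1,\dots,y_n)$.*

- *Under $P_n$, draw $U$, and then draw the $y_i$ independently from $p_W\propto e^Wp$.*
- *Under $Q_n$, draw the $y_i$ independently from $p$, and set $U=U_0+A^2\sum_iK(\cdot,y_i)$, where $U_0$ is an independent copy of the centered field.*

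*Then $\mathrm{TV}(P_n,Q_n)\le7n(\sqrt\Delta+b)$.*

*Proof.* Put $\lambda=\sqrt\Delta+b$. We may assume $n\lambda\le1$. Let $\mathcal Z=\int e^{W-A^2/2}dp$. The variable $\int e^{U-A^2/2}dp$ has mean $1$ and variance $\Delta$, so $\mathbb E|\mathcal Z-1|\le\lambda$.

With respect to the product of the centered field's law and $p^{\otimes n}$, the two densities are

$$
f_P=\mathcal Z^{-n}\prod_ie^{W(y_i)-A^2/2},\qquad
f_Q=\prod_ie^{U(y_i)-A^2/2}\prod_{i<j}e^{-A^2K(y_i,y_j)}.
$$

The second formula is the Cameron–Martin theorem. When $W=U$ at every $y_i$,

$$
(1-f_Q/f_P)_+\le n(1-\mathcal Z)_++\sum_{i<j}\big(1-e^{-A^2K(y_i,y_j)}\big).
$$

We bound $\mathrm{TV}(P_n,Q_n)=\mathbb E_{P_n}(1-f_Q/f_P)_+$ by splitting into events.

- The event $\mathcal Z<\frac12$ has probability at most $2\lambda$.
- The event that $\mathcal Z\ge\frac12$ and $W(y_i)\ne U(y_i)$ for some $i$ has probability at most $2nb$.
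- On the remaining event, the first term above contributes at most $n\lambda$. Each pair $i<j$ contributes at most

$$
4\,\mathbb E\iint\big(1-e^{-A^2K(y,y')}\big)e^{U(y)+U(y')-A^2}\,dp\,dp=4\Delta .
$$

The total is at most $2\lambda+2nb+n\lambda+2n^2\Delta\le7n\lambda$. ∎

## Appendix C. Computable targets

*Proof of Theorem 5.1.* We use three known results.

- If one-way functions exist, there are pseudorandom functions from $d$-bit strings to $d$-bit strings. No polynomial-time oracle algorithm distinguishes them from a uniformly random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999).
- A density $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq2I$ and $|\nabla V(0)|\le\mathrm{poly}(d)$ can be sampled to total variation error $2^{-d}$ in polynomial time, given evaluations of $\nabla V$ and of $V$ up to a constant (Dwivedi et al., 2019).
- The Vapnik–Chervonenkis inequality: suppose a family of sets cuts any $2B$ points in at most $\Gamma$ ways. For $B$ independent samples, all empirical frequencies are then within $a$ of their expectations, except with probability $4\Gamma e^{-Ba^2/8}$.

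Real numbers are handled to polynomially many bits. The resulting errors are exponentially small, and all thresholds below have slack.

**Construction.** Set

$$
k=\lceil\log d\rceil,\quad B=d^2,\quad A=\log^{3/4}d,\quad\ell=d^{1/4}\log^3d,\quad r=\ell\log d,\quad t=2\lceil d\log^2d\rceil .
$$

Let $s(u)=140\int_0^uv^3(1-v)^3dv$. Put $\varphi(u)=\cos(\frac\pi2s(|u|))$ for $|u|\le1$, and $\varphi(u)=0$ otherwise. Then $\varphi$ is nonnegative and $C^3$, and $\sum_{n\in\mathbb Z}\varphi(u-n)^2=1$.

Draw independent vectors $g_{bj}\sim\mathcal N(0,I/\ell^2)$ for $b\le B$ and $j\le k$. For an index $a=(b,n)$ with $n\in\mathbb Z^k$, define

$$
\Psi_a(x)=B^{-1/2}\prod_{j=1}^k\varphi(g_{bj}\cdot x-n_j).
$$

This is a smooth version of the hashing scheme of Datar et al. (2004). For each $x$ we have $\sum_a\Psi_a(x)^2=1$, and at most $B2^k=\mathrm{poly}(d)$ terms are nonzero.

Let $h_0$ be a pseudorandom function. Let $h_1$ be a $t$-wise independent uniform function, namely a random polynomial of degree $t-1$ over $\mathbb F_{2^d}$. Read $h=h_0\oplus h_1$ as an integer in $[0,2^d)$, and set

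$$
\xi_a=\Phi^{-1}\big(2^{-d}(h(a)+\tfrac12)\big),\qquad U=A\sum_a\xi_a\Psi_a,\qquad W(x)=\chi(|x|^2/d)\,U(x).
$$

Here $\chi$ is a fixed piecewise polynomial $C^3$ cutoff with values in $[0,1]$, equal to $1$ on $[0,9]$ and to $0$ on $[16,\infty)$. The key is $\kappa=(g,h_0,h_1)$, and $W_\kappa=W$.

Except with probability $e^{-cd}$,

$$
\max_{b,j}|g_{bj}|\le\frac{2\sqrt d}\ell,\qquad\sup_{|v|=1}\frac1{Bk}\sum_{b,j}(g_{bj}\cdot v)^4\le\frac C{\ell^4}. \tag{10}
$$

For the second bound, Chevet's inequality bounds the expected $\ell_2\to\ell_4$ norm of a standard Gaussian $Bk\times d$ matrix by $C(\sqrt d+(Bk)^{1/4})$. This is at most $C(Bk)^{1/4}$, and the norm is a $1$-Lipschitz function of the entries.

If the first bound in (10) fails, set $W=0$. Otherwise only indices with $\max_j|n_j|\le d$ affect $W$. There are $e^{O(\log^2d)}$ of them, so each can be encoded in $d$ bits.

**Step 1: curvature, for any fixed $h_0$.** Assume (10). For fixed $b$, the vector $(\sqrt B\,\Psi_{b,n}(x))_n$ is a tensor product of $k$ unit vectors. By the product rule, its $i$-th derivative along a unit vector $v$ has norm at most $C(\sum_j|g_{bj}\cdot v|)^i$, for $i=1,2$. Hölder's inequality and (10) give

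$$
\Big(\sum_a(\partial_v^i\Psi_a(x))^2\Big)^{1/2}\le C(k/\ell)^i .
$$

The $i$-th derivative of the cutoff is $O(d^{-i/2})$. Hence $\partial_v^2W(x)$ is a linear form in the $\xi_a$ whose coefficient vector has norm at most $CAk^2/\ell^2$.

The $\xi_a$ are symmetric and $t$-wise independent. Their even moments are at most the Gaussian ones, by Jensen's inequality and the convexity of $(\Phi^{-1})^2$. Markov's inequality for the $t$-th moment gives

$$
\mathbb P\big(|\partial_v^2W(x)|>C\sqrt t\,Ak^2/\ell^2\big)\le e^{-t}.
$$

Since $|\xi_a|\le2\sqrt d$, all derivatives of $W$ up to order three are bounded by $\mathrm{poly}(d)$. It therefore suffices to take a union bound over a net of $\{|x|\le4\sqrt d\}\times\{|v|=1\}$ with $e^{O(d\log d)}$ points. As $\sqrt t\,Ak^2/\ell^2=O(\log^{-2}d)$, assertion 1 follows, whether $h_0$ is pseudorandom or uniformly random.

**Step 2: uniformly random $h_0$.** Let $N$ be polynomial in $d$, and let the generator be arbitrary. We claim that, for a fresh sample $y\sim p_\kappa$, both

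$$
\mathbb P\big(W(y)\le\tfrac35A^2\big)\qquad\text{and}\qquad\mathbb P\big(W(X)>\tfrac25A^2,\ D(X,S)>r/2\big) \tag{11}
$$

are negligible.

Couple each $\xi_a$ with a standard normal through its quantile. The two differ by at most $C2^{-d/2}$, except with probability $C2^{-d/2}$. By a union bound over the relevant indices, replacing all the $\xi_a$ by independent standard normals changes $W$ uniformly by a negligible amount, except with negligible probability. The law of the samples then also changes negligibly. We make this replacement and prove (11) with the thresholds $\frac23A^2$ and $\frac13A^2$.

Given $g$, the field $U$ is Gaussian with covariance $A^2K$, where $K(x,x)=1$ and

$$
0\le K(x,y)=\sum_a\Psi_a(x)\Psi_a(y)\le\frac1B\,\#\big\{b:\ \max_j|g_{bj}\cdot(x-y)|\le2\big\}. \tag{12}
$$

For fixed $z\ne0$ and $u>0$,

$$
\mathbb P\big(\max_j|g_{bj}\cdot z|\le u\big)\le(u\ell/|z|)^k. \tag{13}
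$$

For independent $y,y'\sim\pi^d$, it follows that

$$
\mathbb P\big(\max_j|g_{bj}\cdot(y-y')|\le4\big)\le e^{-cd}+(4\ell/\sqrt d)^k\le q:=e^{-(\log^2d)/6}. \tag{14}
$$

Apply Lemma B.5 with $p=\pi^d$, conditionally on $g$. By (12) and (14), $\mathbb E_g\Delta\le e^{A^2}q$, which is negligible. The other error term is at most $2\pi^d(|x|>3\sqrt d)$, which is also negligible. We may therefore work under $Q_1$ and $Q_N$.

Under $Q_1$ we have $U(y)\sim\mathcal N(A^2,A^2)$, and $W(y)=U(y)$ except with negligible probability. Since $e^{-cA^2}$ is negligible, the first part of (11) follows.

Under $Q_N$, the training set is independent of $g$. By (14), except with probability $N^2Bq$, no block $b$ and pair $i\ne i'$ satisfy $\max_j|g_{bj}\cdot(y_i-y_{i'})|\le4$. In that case, each $x$ matches at most one training point in each block. So (12) gives

$$
m(x):=\sum_iK(x,y_i)\le\frac1B\,\#\{b:\ (g_{b1},\dots,g_{bk})\in\mathcal C_x\},
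$$

where

$$
\mathcal C_x=\big\{(v_1,\dots,v_k):\ \min_i\max_j|v_j\cdot(x-y_i)|\le2\big\}.
$$

Fix $S$. If $D(x,S)>r/2$, then (13) bounds the probability of $\mathcal C_x$ by $N(4/\log d)^k$, which is at most $1/12$ for large $d$.

For any $2B$ given tuples, membership in $\mathcal C_x$ is determined by the position of $x$ relative to $4BkN$ hyperplanes in $\mathbb R^d$. The family $\{\mathcal C_x\}$ thus cuts these tuples in at most $(CBkN)^d=e^{O(d\log d)}$ ways. Since $B=d^2$, the Vapnik–Chervonenkis inequality with $a=1/12$ shows that, except with negligible probability,

$$
m(x)\le\tfrac16\qquad\text{for all }x\text{ with }D(x,S)>r/2 .
$$

Given $(g,S,X)$, we have $U(X)\sim\mathcal N(A^2m(X),A^2)$. When $m(X)\le\frac16$, this exceeds $A^2/3$ with probability at most $e^{-A^2/72}$. Since $W(X)>A^2/3$ implies $U(X)>A^2/3$, the second part of (11) follows.

**Step 3: pseudorandom $h_0$.** Fix a polynomial-time generator, and consider the following algorithm with oracle access to $h_0$. It draws $g$ and $h_1$, samples $S$ from $p_\kappa$ with the log-concave sampler, and runs the generator. It accepts if $W(X)>0.45A^2$ and $D(X,S)>3r/4$.

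This algorithm runs in polynomial time. By Step 1, its samples have the correct law up to negligible error, for either kind of oracle. By (11), it accepts with negligible probability when $h_0$ is uniformly random. The same must then hold when $h_0$ is pseudorandom. Since $T_\kappa=\{W>A^2/2\}$, this proves assertion 3.

Assertion 2 follows in the same way from the algorithm that draws one sample $y$ and accepts if $W(y)<0.55A^2$. ∎
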